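# Hidden convexity and spurious valleys in the bilevel learning of analysis operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global shape of the training loss when the linear operator of an $\ell^1$-analysis denoiser is learned from $L$ examples, with the squared Euclidean error. The operator is an arbitrary matrix acting on $\mathbb R^n$ or, more generally, a bank of filters of unrestricted support acting on periodic images with $n$ channels. If $n\ge 2L$ and there are enough filters, all strict sublevel sets of the loss are connected, whatever the data. If $n<2L$ and $L\ge2$, an open set of data has spurious valleys which no number of filters removes. For $n\ge 2L-1$ and at least $L$ filters, the infimum of the loss is the value of an explicit semidefinite program. Finally, if each filter has a learned smoothing parameter, connectedness holds at large width as soon as $n>L$, for every convex error.

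**Key words.** Bilevel optimization, analysis operator learning, loss landscape, semidefinite programming, piggyback algorithm

**AMS subject classifications.** 90C26, 90C22, 90C31, 94A08

## 1. Introduction

In [5], Bogensperger, Chambolle and Pock analysed a piggyback method which differentiates a loss $\mathcal L(K)$, defined through the solution of a saddle-point problem, with respect to the coupling operator $K$. They used this gradient to train the filters of a denoiser based on a smoothed $\ell^1$ norm. We ask where such a descent can lead. Can a sublevel set of $\mathcal L$ have a component on which the loss stays away from its infimum? If so, does this *spurious valley* disappear when more filters are learned?

The bilevel learning of analysis operators goes back to Peyré and Fadili [14]; see also [7, 10] and the survey [8]. The guarantees we know for descent methods concern gradients and stationarity, as in [5, 6]. Global results exist for neighbouring problems. Stephenson et al. [16] study when the cross-validation loss of a scalar ridge parameter is quasiconvex, and Qu et al. [15] analyse unsupervised dictionary learning under random models. We are not aware of a global result for the supervised learning of $K$.

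The closest theory is that of wide neural networks. There, positive homogeneity allows one to discard units and insert new ones without raising the loss [11], and sublevel sets become connected at large width [9, 12]. In particular, Venturi, Bandeira and Bruna [18] exclude spurious valleys for one hidden layer with as many units as examples, in any input dimension. Their argument uses that the output is linear in the outer weights. A denoiser does not depend linearly on the weights of its regularizer, and it cannot in general interpolate the training data.

We find that here the dimension decides. For $L\ge2$ examples with $n$ channels, a large width removes all spurious valleys, for all data, **if and only if $n\ge 2L$**. The reason is that $K$ can be eliminated from the optimality system of the saddle-point problem. What remains is a condition on the $L\times L$ matrix of correlations between reconstructions and residuals, which becomes convex after a change of variables.

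The results concern the training loss only. The positive ones need filters of unrestricted support, so they do not cover the shearlet parametrization of [5].

Several tools are borrowed. Lemma 4.2 adapts the reduction of the number of units in [11, 18]. Describing a convex function by interpolation inequalities and passing to a Gram matrix is the method of performance estimation [17]. The alignment in Section 5 is the Procrustes construction behind the Bures distance [3]. The rank reduction in Section 6.1 follows the idea of Barvinok [1] and Pataki [13]; see [2] for quadratic problems in a matrix variable. These last results count constraints, whereas our thresholds come from the special identity (4.2).

Section 2 states the results, and Section 3 relates them to the piggyback method. Section 4 reduces the problem to the space of reconstructions. The positive results are proved in Sections 5 and 6, and the valleys are constructed in Section 7.

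## 2. The landscape of the loss

Let $\Gamma$ be a finite abelian group of order $N$, the periodic pixel grid. Let $\mathbb A=\mathbb R^\Gamma$, with convolution as its product. An image with $n$ channels is an element of $\mathbb A^n$. A bank of $m$ filters is a matrix $K\in\mathbb A^{m\times n}$, with rows $k_i$. The adjoint $K^*$ is obtained by transposing $K$ and reflecting each entry. Inner products and norms are Euclidean, with sums over all entries and pixels.

For $N=1$, the operator $K$ is simply an arbitrary real $m\times n$ matrix. The reader may keep this case in mind throughout.

The data are noisy images $Z=(z_1,\dots,z_L)$ and targets $T=(t_1,\dots,t_L)$, both in $\mathbb A^{n\times L}$. The smoothing of [5, (7.3)] can be written
$$\phi_\varepsilon(u)=|u|+\frac{(\varepsilon-|u|)_+^3}{3\varepsilon^2},\qquad \phi_0(u)=|u|.$$
For $\theta=(k_i,\varepsilon_i)_{i\le m}$ with $\varepsilon_i\ge0$, let $X(\theta)$ have the columns
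$$x_l=\arg\min_x\ \tfrac12\|x-z_l\|^2+R_\theta(x),\qquad R_\theta(x)=\sum_{i=1}^m\sum_{h\in\Gamma}\phi_{\varepsilon_i}\big((k_ix)(h)\big). \tag{2.1}$$
By strong convexity, $X(\theta)$ is continuous in $\theta$. We say that filter $i$ is *null* if $(k_i,\varepsilon_i)=(0,0)$.

In the *$\ell^1$ model*, all $\varepsilon_i$ are zero and we identify $\theta$ with $K$. In the *smoothed model*, the $\varepsilon_i\ge0$ are learned together with $K$. The loss is $\mathcal L(\theta)=\ell(X(\theta))$. Unless stated otherwise, we use the $\ell^1$ model and
$$\ell(X)=\tfrac12\|X-T\|^2 .$$
We set $m_0=NL(L+1)$.

**Theorem 2.1.** *Assume $n\ge2L$. For all data and every $c\in\mathbb R$:*

1. *if $m\ge m_0+2L$, the set $\{\mathcal L<c\}$ is path-connected;*
2. *if $m\ge4L$, the banks in $\{\mathcal L<c\}$ with at least $2L$ null filters all lie in one path component of this set.*

The central objects are
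$$M(X)=X^*(Z-X),\qquad \mathcal C_0=\{M\in\mathbb A^{L\times L}:\ |M_{jl}(h)|\le M_{jj}(0)\ \text{ for all } j,l,h\}.$$
We always write $P=Z-X$ for the residuals, with columns $p_l$. Thus $M(X)_{jl}(h)=\langle x_j,p_l(\cdot+h)\rangle$.

**Theorem 2.2.** *Assume $n\ge2L-1$ and $m\ge L$. For all data, $\inf_K\mathcal L(K)$ equals*
$$\min_{X,\,G=G^*}\Big\{\tfrac12\langle I,G\rangle-\langle X,T\rangle+\tfrac12\|T\|^2\ :\ G\succeq X^*X,\ \ X^*Z-G\in\mathcal C_0\Big\}. \tag{2.2}$$
*This is also the smallest loss obtained when $R_\theta$ is replaced by an arbitrary translation-invariant seminorm.*

By a Schur complement, (2.2) is a semidefinite program of size polynomial in $n,L,N$.

**Theorem 2.3.** *Assume $L\ge2$ and $n\le2L-1$. There are a nonempty open set of data and numbers $c$ and $\delta>0$ with the following property. For these data and every $m\ge L$, the set $\{\mathcal L<c\}$ has at least $2^{(N+1)/2}-1$ path components $V$ such that*
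$$\inf\mathcal L+\delta\ \le\ \inf_V\mathcal L\ \le\ c-\delta .$$
*Each of them contains a bank with at most $L$ non-null filters.*

Thus two grayscale images can produce exponentially many spurious valleys, whose depth does not decrease with the width. The last result shows the effect of learning the smoothing, and also treats a single grayscale image.

**Theorem 2.4.** *Let $Z$ be arbitrary and let $\ell:\mathbb A^{n\times L}\to\mathbb R$ be any convex function.*

1. *In the smoothed model, if $n\ge L+1$ and $m\ge2m_0$, every set $\{\mathcal L<c\}$ is path-connected.*
2. *In the $\ell^1$ model, if $n=L=1$ and $m\ge2N+2$, every such set has at most $2^\rho$ path components, where $\rho$ is the number of real characters of $\Gamma$. In particular, there are at most two if $N$ is odd.*

**Remark 1.** Let $n\ge2L$, take any bank with at least $2L$ filters, and append $2L$ null ones. By Theorems 2.1(2) and 2.2, it can then be deformed into an almost optimal bank, while the loss exceeds its initial value by an arbitrarily small amount. Since the data are arbitrary, one can always reach $n\ge 2L$ by adding blank channels to $Z$ and $T$, which enlarges the model.

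**Remark 2.** Connectedness does not imply that gradient descent succeeds. For example, $\mathcal L$ is constant near a bank containing a large multiple of the identity, because all reconstructions vanish there. We also do not claim that the bounds on $m$, or the bound on $n$ in Theorem 2.4(1), are optimal.

## 3. Consequences for the piggyback method

In [5], all $\varepsilon_i$ equal a fixed $\varepsilon>0$. Denote the reconstructions by $X_\varepsilon(K)$ and the loss by $\mathcal L_\varepsilon$. Since $0\le\phi_\varepsilon-\phi_0\le\varepsilon/3$, adding the strong convexity inequalities of the two problems gives
$$\|X_\varepsilon(K)-X(K)\|\le\omega:=(mNL\varepsilon/3)^{1/2}\qquad\text{for all }K .$$
Under the assumptions of Theorem 2.1(1), any two banks are therefore joined by a path on which $\sqrt{2\mathcal L_\varepsilon}$ exceeds its larger endpoint value by at most $3\omega$. Likewise, the valleys of Theorem 2.3 persist when $m\varepsilon$ is small enough.

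The adjoint states also have a meaning in (2.2). For $\Lambda\in\mathbb A^{L\times L}$ and $H=I+\Lambda+\Lambda^*$, expanding gives
$$\ell(X)-\langle\Lambda,M(X)\rangle=\tfrac12\langle X,XH\rangle-\langle X,T+Z\Lambda^*\rangle+\tfrac12\|T\|^2 . \tag{3.1}$$
Let $X,Y$ collect the primal and dual solutions for $\varepsilon>0$, and let $\tilde X,\tilde Y$ collect their adjoint states. In our notation, [5, (2.1)–(2.3)] give
$$K^*Y=Z-X,\qquad \tilde X+K^*\tilde Y+X-T=0,\qquad \nabla\mathcal L_\varepsilon(K)=\tilde YX^*+Y\tilde X^* .$$
Suppose the gradient vanishes and $X^*X$, $Y^*Y$ are invertible. Then $\tilde X=X\Lambda$ and $\tilde Y=-Y\Lambda^*$ for some $\Lambda$. Hence $XH=T+Z\Lambda^*$, so $X$ is a critical point of (3.1).

Suppose in addition that $H\succeq0$ and that $\Lambda_{jj}(0)\ge\sum_{(l,h)\ne(j,0)}|\Lambda_{jl}(h)|$ for all $j$. Then $X$ minimizes (3.1), and $\langle\Lambda,\cdot\rangle\ge0$ on $\mathcal C_0$. Lemma 4.1 below yields
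$$\mathcal L(K')\ge\mathcal L_\varepsilon(K)-\langle\Lambda,M(X)\rangle\qquad\text{for every bank }K'\text{ of any width.}$$
When these conditions hold, the output of the piggyback method thus certifies a global lower bound.

## 4. Reconstructions and filter banks

In this section we treat both models, with any continuous $\ell$. We repeatedly use that $\phi_{s\varepsilon}(su)=s\phi_\varepsilon(u)$ for $s\ge0$.

Let $\Xi$ contain one character of $\Gamma$ from each conjugate pair, so that $|\Xi|=(N+\rho)/2$. The Fourier transform identifies a matrix $A$ over $\mathbb A$ with a family $(A_\xi)_{\xi\in\Xi}$ of ordinary matrices. These are real for real $\xi$ and complex otherwise. Products, adjoints and the order $\succeq$ act frequency by frequency, and
$$\langle A,B\rangle=\sum_{\xi\in\Xi}\nu_\xi\operatorname{Re}\operatorname{tr}A_\xi^*B_\xi,\qquad \nu_\xi\ge\frac1N,\qquad\sum_\xi\nu_\xi=1 .$$

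### 4.1. Attainable reconstructions

We have $X=X(\theta)$ if and only if there are rows $y_i\in\mathbb A^{1\times L}$ with
$$P=\sum_ik_i^*y_i,\qquad y_i\in\partial\phi_{\varepsilon_i}(k_iX). \tag{4.1}$$
The inclusion is understood at each entry and pixel.

Call $q^*y$ a *generator* if $q,y\in\mathbb A^{1\times L}$ and $y\in\partial\phi_\varepsilon(q)$ for some $\varepsilon$ allowed by the model. Finite sums of generators form a convex cone $\mathcal C$. We set
$$\mathcal A=\{X:M(X)\in\mathcal C\},\qquad \mathcal O=\{X:M(X)\in\operatorname{int}\mathcal C\},\qquad\mathcal O_c=\mathcal O\cap\{\ell<c\}.$$

**Lemma 4.1.**

1. *Every $X(\theta)$ belongs to $\mathcal A$.*
2. *In the $\ell^1$ model, $\mathcal C=\mathcal C_0$, and every element is a sum of at most $L$ generators.*
3. *If $X^*X$ is invertible and $M(X)$ is a sum of $r$ generators, then $X$ is attained with $r+L$ filters.*

*Proof.* Multiplying (4.1) by $X^*$ gives $M(X)=\sum_i(k_iX)^*y_i$, which is (1).

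For $\varepsilon=0$, we have $|(q^*y)_{jl}(h)|\le\|q_j\|_1=(q^*y)_{jj}(0)$, so $\mathcal C\subset\mathcal C_0$. Conversely, let $M\in\mathcal C_0$. For each nonzero row $j$, let $q$ be $M_{jj}(0)$ times row $j$ of $I$, and let $y$ be row $j$ of $M/M_{jj}(0)$. These generators sum to $M$.

For (3), write $M(X)=\sum_{i\le r}q_i^*y_i$. Put $X^+=(X^*X)^{-1}X^*$ and $\Pi=XX^+$. The filters $k_i=q_iX^+$, with the corresponding $\varepsilon_i$, satisfy $k_iX=q_i$ and $\sum k_i^*y_i=\Pi P$. Append the $L$ rows of $P^*(I-\Pi)$, with $\varepsilon=0$. They annihilate $X$, so the rows of $I$ are admissible subgradients for them. They contribute $(I-\Pi)P$, and (4.1) holds. ∎

Two observations will be used several times. First, if $Z^*Z$ is invertible, then $\mathcal O\neq\emptyset$. Indeed, $X=\eta Z(Z^*Z)^{-1}$ gives $M(X)=\eta I+O(\eta^2)$, and $I\in\operatorname{int}\mathcal C_0\subset\operatorname{int}\mathcal C$.

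Second, $X(\theta)$ is a nonexpansive function of $Z$ which vanishes at $Z=0$. Hence $\mathcal L(\theta)$ depends continuously on the data, *uniformly in $\theta$ and $m$*. Suppose finitely many parameters lie in $\{\mathcal L<c-2\eta\}$, and a perturbed loss $\mathcal L'$ is uniformly within $\eta$ of $\mathcal L$. Then these parameters lie in $\{\mathcal L'<c-\eta\}\subset\{\mathcal L<c\}$. It therefore suffices to prove Theorems 2.1 and 2.4 for a dense set of data.

### 4.2. From reconstructions to paths of filters

**Lemma 4.2.** *Every $\theta$, of any width, is joined to a parameter with at most $m_0$ non-null filters by a segment on which $X$ is constant.*

*Proof.* Fix $y_i$ as in (4.1), and let $\Pi\in\mathbb A^{n\times n}$ be the orthogonal projector onto the range of $X$. The terms of $\Pi P=\sum\Pi k_i^*y_i$ lie in a real vector space of dimension at most $NL^2$. By Carathéodory's theorem for cones,
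$$\Pi P=\sum_is_i\,\Pi k_i^*y_i,$$
where $s_i\ge0$ and at most $NL^2$ of the $s_i$ are nonzero.

At most $NL$ of the $y_i$ span all the others over $\mathbb R$. Hence $(I-\Pi)P=\sum w_i^*y_i$, where $w_i\Pi=0$ and at most $NL$ of the $w_i$ are nonzero.

Set $\theta_i'=(s_ik_i\Pi+w_i,\ s_i\varepsilon_i)$. On the segment from $\theta$ to $\theta'$, the sum in (4.1) remains equal to $P$. Each pair $(k_iX,\varepsilon_i)$ is multiplied by a nonnegative number, so $y_i$ remains a subgradient. This holds also when the number is zero, since $|y_i|\le1$ at each entry and pixel. ∎

**Lemma 4.3.** *Let $\mathcal D\subset\{\ell<c\}$ be connected. Suppose each of its points is attained with at most $r$ non-null filters, and $m\ge2r$. Then all $\theta\in\{\mathcal L<c\}$ with $X(\theta)\in\overline{\mathcal D}$ and at least $r$ null filters lie in one path component of $\{\mathcal L<c\}$.*

*Proof.* Fix such a $\theta$ and let $X=X(\theta)$. We claim that every $\theta'$ with at most $r$ non-null filters, and with $X'=X(\theta')$ close enough to $X$, lies in the component of $\theta$.

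A filter can be moved to an empty position along $((1-s)\theta'_i,s\theta'_i)$ without changing $R_{\theta'}$. We may thus assume that $\theta$ and $\theta'$ use disjoint positions. The regularizer of $(1-s)\theta+s\theta'$ is then $(1-s)R_\theta+sR_{\theta'}$.

Let $F,F'$ be the energies (2.1) of $\theta,\theta'$, summed over $l$. Let $X_s$ minimize $F_s=(1-s)F+sF'$. Since $F(X_s)\ge F(X)$ and $F'(X_s)\ge F'(X')$,
$$\tfrac12\|X_s-X'\|^2\le F_s(X')-F_s(X_s)\le F(X')-F(X).$$
The right-hand side tends to zero as $X'\to X$, however large $\theta'$ may be. So $\ell(X_s)<c$ on $[0,1]$ for $X'$ near $X$, which proves the claim.

For each $X\in\mathcal D$, choose $\theta_X$ attaining it with at most $r$ non-null filters. As $m\ge2r$, the claim applies to $\theta_X$. Its component is therefore locally constant in $X$, hence constant on $\mathcal D$. The claim applied to $\theta$ concludes the proof. ∎

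### 4.3. Rank-one displacements

We work at one frequency and drop the index $\xi$. For a unit vector $v$ in $\mathbb R^L$ or $\mathbb C^L$, let
$$E_v=\big(X(v^\perp)+P(v^\perp)\big)^\perp,\qquad\text{so that}\quad\dim E_v\ge n-2L+2 .$$
For $w\in E_v$, we have $w^*P=(w^*Pv)v^*$ and $X^*w=v\,(Xv)^*w$. Expanding $(X+wv^*)^*(P-wv^*)$ gives
$$M(X+wv^*)=M(X)+\big(\beta(w)-|w|^2\big)vv^*,\qquad\beta(w)=w^*Pv-(Xv)^*w. \tag{4.2}$$
This identity explains both thresholds. A line in $E_v$ will allow us to reduce a rank, and a plane will allow us to move continuously with $M$ fixed.

## 5. Proof of Theorem 2.1

Let $n\ge2L$. By Section 4.1, we may assume that the matrix $(Z_\xi,T_\xi)$ has rank $2L$ for every $\xi$. At each frequency, choose orthonormal coordinates in which
$$Z=\begin{pmatrix}Z_1\\0\end{pmatrix},\qquad T=\begin{pmatrix}T_1\\T_2\end{pmatrix},\qquad X=\begin{pmatrix}U\\W\end{pmatrix}.$$
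Here $Z_1$ is invertible of order $L$, and $T_2$ has rank $L$. Put $G=X^*X$ and $S=G-U^*U=W^*W$. Then $M=U^*Z_1-G$. Up to a constant and the factor $\nu_\xi$, this frequency contributes to $\ell$ the amount
$$\tfrac12\operatorname{tr}G-\operatorname{Re}\operatorname{tr}T_1^*U-\operatorname{Re}\operatorname{tr}T_2^*W. \tag{5.1}$$
The map $(U,G)\mapsto S$ is concave for the order $\succeq$. In particular, the condition $S\succeq0$ is convex.

**Lemma 5.1.** *The set $\mathcal O$ is dense in $\mathcal A$.*

*Proof.* Let $X\in\mathcal A$. As $n-L\ge L$, we can write $W=OS^{1/2}$ with $O^*O=I$ at each frequency. Keep $O$ fixed, and move $(U,G)$, at all frequencies together, along the segment towards the pair associated with a point of $\mathcal O$. This defines a continuous path starting at $X$. Since $M$ is affine along it, the path enters $\mathcal O$ immediately. ∎

Let $C=(T_2^*T_2)^{1/2}$ and define
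$$W^\circ=T_2\,C^{-1}(CSC)^{1/2}C^{-1}.$$
This matrix depends continuously on $S\succeq0$, and
$$(W^\circ)^*W^\circ=S,\qquad W^\circ T_2^*\succeq0,\qquad\operatorname{tr}T_2^*W^\circ=\operatorname{tr}(CSC)^{1/2}.$$
We call $X$ *aligned* if $W=W^\circ$ at every frequency.

**Lemma 5.2.** *The aligned points of $\mathcal O_c$ form a path-connected set.*

*Proof.* The function $S\mapsto\operatorname{tr}(CSC)^{1/2}$ is concave and nondecreasing. Hence (5.1), with $W=W^\circ$, is convex in $(U,G)$. As $M$ is linear in $(U,G)$, the aligned points of $\mathcal O_c$ are a continuous image of a convex set. ∎

**Lemma 5.3.** *Every $X$ is joined to an aligned point by a path on which $M$ is constant and $\ell\le\ell(X)$.*

*Proof.* We treat the frequencies one at a time. Since $W$ and $W^\circ$ have the same Gram matrix, $W=OW^\circ$ for a unitary matrix $O$ of order $n-L$, which is real at a real frequency.

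Suppose first that the frequency is complex, or that $\det O=1$. Then $O=e^A$, where $A$ is skew-Hermitian, real if the frequency is real, with eigenvalues $\mathrm i\alpha_j$ and $|\alpha_j|\le\pi$. In an orthonormal eigenbasis $(u_j)$ of $A$,
$$\operatorname{Re}\operatorname{tr}T_2^*e^{sA}W^\circ=\sum_j\cos(s\alpha_j)\;u_j^*W^\circ T_2^*u_j .$$
This is nonincreasing on $[0,1]$. Letting $s$ go from $1$ to $0$ keeps $U$ and $G$ fixed and gives the required path.

At a real frequency, we can arrange $\det O=1$ whenever $W^\circ$ is not onto, by composing with a reflection which fixes its range. If $W^\circ$ is onto, then $n=2L$ and $\det W^\circ\det T_2>0$. The only remaining case is therefore a real frequency with
$$n=2L,\qquad\det W\det T_2<0. \tag{5.2}$$

Consider the compact semialgebraic set $\{X':M(X')=M(X),\ \ell(X')\le\ell(X)\}$. It has finitely many components, each of them path-connected [4, Chapter 2]. Let $\mathcal F$ be the component of $X$. It suffices to find a point of $\mathcal F$ at which (5.2) fails.

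Let $\bar X$ minimize $\ell$ on $\mathcal F$, and suppose that it satisfies (5.2). As $\mathcal F$ is relatively open in the set above, $\bar X$ is a local minimizer of $\ell$ under the constraint $M=M(X)$. Since $\bar W$ is invertible, the $2L$ columns of $(\bar X,\bar P)$ are independent. Hence the differential $\Delta\mapsto\Delta^*\bar P-\bar X^*\Delta$ of $M$ is onto, and there is a Lagrange multiplier $\Lambda$. By (3.1), $\bar XH=T+Z\Lambda^*$, and
$$\ell(\bar X+\Delta)-\ell(\bar X)=\tfrac12\langle\Delta,\Delta H\rangle\qquad\text{whenever }M(\bar X+\Delta)=M(\bar X). \tag{5.3}$$

Fix a unit vector $v$. The space $E_v$ associated with $\bar X$ is a plane. By independence of the columns, $(\bar P-\bar X)v\notin E_v^\perp$. Thus $\{w\in E_v:\beta(w)=|w|^2\}$ is a circle of positive radius through $0$. Take a small $w\ne0$ on this circle. By (4.2), we may use $\Delta=wv^*$ in (5.3), and local minimality gives $v^*Hv\ge0$.

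Therefore $H\succeq0$. The lower block of $\bar XH=T+Z\Lambda^*$ reads $\bar WH=T_2$, so
$$\det\bar W\det T_2=(\det\bar W)^2\det H\ge0.$$
This contradicts (5.2). ∎

*Proof of Theorem 2.1.* By Lemmas 5.2 and 5.3, the open set $\mathcal O_c$ is connected. The matrices $X$ for which $X^*X$ is singular form an algebraic set of codimension at least $n-L+1\ge2$. Removing them leaves a connected set $\mathcal D$, dense in $\mathcal O_c$. By Lemma 5.1, $\overline{\mathcal D}$ contains $\mathcal A\cap\{\ell<c\}$, and hence every $X(K)$ with $\mathcal L(K)<c$.

Each point of $\mathcal D$ is attained with $2L$ filters, by Lemma 4.1. Lemma 4.3 with $r=2L$ now gives (2). Statement (1) follows from (2) and Lemma 4.2, since $m_0\ge2L$. ∎

## 6. Convex reformulations

### 6.1. Proof of Theorem 2.2

Let $R$ be a translation-invariant seminorm, and suppose $p_l\in\partial R(x_l)$ for all $l$. Then
$$|\langle x_j,p_l(\cdot+h)\rangle|\le R(x_j)=\langle x_j,p_j\rangle,$$
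so $X\in\mathcal A$. Conversely, each $X\in\mathcal A$ is produced by the seminorm $R(x)=\max_{l,h}|\langle x,p_l(\cdot+h)\rangle|$. The set $\mathcal A$ is compact, since $\langle x_l,z_l-x_l\rangle\ge0$ on it. Thus the smallest loss over seminorms is $\mu:=\min_{\mathcal A}\ell$.

Next, let $(X,G)$ be feasible in (2.2) and put $\tilde M=X^*Z-G$. We claim that there is an $X'$ with $M(X')=\tilde M$ and with $\ell(X')$ at most the objective value of $(X,G)$.

Keep $\tilde M$ fixed and eliminate $G=X^*Z-\tilde M$. The objective becomes affine in $X$, and the constraint becomes $B:=M(X)-\tilde M\succeq0$. Suppose that at some frequency $B$ has a unit eigenvector $v$ with eigenvalue $\lambda>0$. Since $n\ge2L-1$, there is a unit vector $w\in E_v$. In the complex case, we choose its phase so that $\beta(w)$ is real, which is possible because $\operatorname{Im}\beta$ is odd and continuous.

By (4.2), replacing $X$ by $X+swv^*$, with $s\in\mathbb R$, changes $B$ only by turning $\lambda$ into $\lambda+s\beta(w)-s^2$. This polynomial has a positive and a negative root. At one of them the affine objective has not increased, and the rank of $B$ has dropped. After finitely many steps $B=0$, which proves the claim. Since $(X,X^*X)$ is feasible for every $X\in\mathcal A$, the value of (2.2) is $\mu$.

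It remains to show that $\inf\mathcal L\le\mu$. Both sides are continuous in $Z$, by nonexpansiveness of proximal maps, so we may assume that $Z^*Z$ is invertible. Move a solution of (2.2) slightly towards $(X^0,(X^0)^*X^0)$, where $X^0\in\mathcal O$, and apply the claim. This gives $\inf_{\mathcal O}\ell=\mu$.

The matrix $M(X)$ is invertible for $X=Z/2$, hence outside a proper algebraic set, and so on a dense subset of $\mathcal O$. For such an $X$, let $D=\operatorname{diag}(M_{jj}(0))$ and set
$$K=D\,(M^*)^{-1}P^*,\qquad Y=D^{-1}M .$$
Then $KX=D$, $K^*Y=P$ and $Y\in\partial\phi_0(D)$. By (4.1), this bank of $L$ filters attains $X$. ∎

### 6.2. Proof of Theorem 2.4

In both cases of the theorem, $\overline{\mathcal C}$ contains $q^*q$ for every row $q$. In the smoothed model, this follows from $\frac\varepsilon2\phi_\varepsilon'(q)\to q$ as $\varepsilon\to\infty$. For $L=1$, it is the Cauchy–Schwarz inequality. Summing over rows, we get $\Delta^*\Delta\in\overline{\mathcal C}$ for every $\Delta\in\mathbb A^{n\times L}$.

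We may assume that $Z^*Z$ is invertible, so that $\mathcal O\ne\emptyset$. For $X\in\mathcal A$, $X'\in\mathcal O$ and $0<s\le1$,
$$M\big((1-s)X+sX'\big)=(1-s)M(X)+sM(X')+s(1-s)(X-X')^*(X-X')\in\operatorname{int}\mathcal C .$$
Hence $\mathcal O$ is convex and dense in $\mathcal A$. As $\ell$ is convex, $\mathcal O_c$ is convex too.

In case (1), remove from $\mathcal O_c$ the $X$ with $X^*X$ singular. They have codimension at least two, so a dense connected set $\mathcal D$ remains. By Lemmas 4.1 and 4.2, its points are attained with $m_0$ filters. Lemma 4.2 and Lemma 4.3 with $r=m_0$ give the result.

In case (2), the singular set consists of $\rho$ hyperplanes, one for each real frequency, and of subspaces of codimension two. Its complement in $\mathcal O_c$ has at most $2^\rho$ components. Their closures cover $\mathcal A\cap\{\ell<c\}$. We conclude by Lemma 4.2 and by Lemma 4.3 with $r=2$, applied to each component. ∎

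## 7. Valleys at every width

We now prove Theorem 2.3. The idea is that each example after the first can block two directions, one with its reconstruction and one with its residual. When $n\le2L-1$, this confines the first reconstruction to a line at each frequency.

### 7.1. Data with isolated optimal reconstructions

Take a unit vector $e\in\mathbb R^n$. Choose pairwise orthogonal vectors $a_2,b_2,\dots,a_L,b_L$, some of them possibly zero, which span $e^\perp$. This is possible because $n-1\le2(L-1)$. Regard these vectors as images supported at the pixel $0$, and define $Z$ by
$$z_1=e,\qquad z_1+3z_2=a_2+b_2,\qquad z_l=a_l+b_l\quad(l\ge3).$$
With $\Lambda$ also supported at the pixel $0$, set
$$\Lambda=\begin{pmatrix}1&0\\9&13\end{pmatrix}\oplus I_{L-2},\qquad T=(3a_2,\,9a_2,\,3a_3,\dots,3a_L)-Z\Lambda^* .$$
By (3.1), there is a constant $\ell_0$ such that
$$\ell(X)=\ell_0+\tfrac32\|x_1+3x_2-a_2\|^2+\tfrac32\sum_{l\ge3}\|x_l-a_l\|^2+\langle\Lambda,M(X)\rangle. \tag{7.1}$$
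On $\mathcal C_0$ we have $\langle\Lambda,M\rangle\ge\sum_jM_{jj}(0)$, which is positive unless $M=0$. Hence $\ell\ge\ell_0$ on $\mathcal A$, with equality exactly when
$$x_1+3x_2=a_2,\qquad x_l=a_l\quad(l\ge3),\qquad X^*P=0 .$$

Under these conditions, at each frequency the range of $X_\xi$ contains all the $a_l$ and the range of $P_\xi$ contains all the $b_l$. The two ranges are orthogonal. So $x_{1,\xi}\perp b_l$ and $e-x_{1,\xi}\perp a_l$ for all $l$, which forces $x_{1,\xi}=\alpha_\xi e$. Finally, $x_{1,\xi}\perp e-x_{1,\xi}$ gives $\alpha_\xi\in\{0,1\}$. Conversely, every such choice of the $\alpha_\xi$ determines an $X$ satisfying the conditions.

Thus $\ell$ has exactly $J=2^{|\Xi|}\ge2^{(N+1)/2}$ minimizers $X^1,\dots,X^J$ on $\mathcal A$. Their mutual distances are at least $N^{-1/2}$. Each $X^j$ is attained by the $L$ filters $K^j=(Z-X^j)^*$, since $K^jX^j=0$ and (4.1) holds with the rows of $I$.

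### 7.2. Proof of Theorem 2.3

Let $X^1$ correspond to $\alpha\equiv1$. The quantity $\langle x_1,e\rangle=\sum_\xi\nu_\xi\alpha_\xi$ equals $1$ at $X^1$ and lies in $[0,1-1/N]$ at the other minimizers.

Let $B_j$ be the open ball of radius $1/(4N)$ around $X^j$. These balls are disjoint. By compactness, there is an $\eta>0$ such that $\ell\ge\ell_0+4\eta$ on $\mathcal A\setminus\bigcup_jB_j$. Replace $t_1$ by $t_1+\eta e$. The error becomes $c_0+\tilde\ell$, where $c_0$ is a constant and
$$\tilde\ell(X)=\ell(X)-\ell_0-\eta\langle x_1,e\rangle .$$
Put $\delta=\eta/(4N)$. Since $\|x_1\|\le1$ on $\mathcal A$, we have:

- $\tilde\ell\ge3\eta$ on $\mathcal A\setminus\bigcup_jB_j$;
- $\tilde\ell(X^1)=-\eta$, and $\tilde\ell(X^j)\le0$ for all $j$;
- $\tilde\ell\ge-\eta+3\delta$ on $\mathcal A\cap B_j$ for $j\ge2$.

Keep the notation $X(K)$ for the reconstructions from the images $Z$ above. By Section 4.1, for all data in a neighbourhood of the modified ones,
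$$|\mathcal L(K)-c_0-\tilde\ell(X(K))|\le\delta\qquad\text{for all }K\text{ and }m.$$
Let $c=c_0+2\eta$. If $\mathcal L(K)<c$, then $X(K)$ lies in one of the balls. By continuity, the banks $K^j$, completed with null filters, lie in distinct path components $V_j$ of $\{\mathcal L<c\}$. For $j\ge2$,
$$\inf\mathcal L+\delta\le c_0-\eta+2\delta\le\inf_{V_j}\mathcal L\le c_0+\delta\le c-\delta .$$
This proves the theorem. ∎

**Remark 3 (The Euclidean error is needed in Theorem 2.1).** Let $L\ge2$ and let $n$ be arbitrary. Take all $a_l=b_l=0$, and give the channels in $e^\perp$ a weight $1+\kappa$ in the error, with any $\kappa>0$. This adds to (7.1) a nonnegative term which forces the minimizers into the channel $e$. They are again the $J$ points above, and Section 7.2 applies unchanged. So the $\ell^1$ model has spurious valleys in every dimension for suitable weighted quadratic errors. For $n>L$ and $m\ge2m_0$, learning the $\varepsilon_i$ removes them, by Theorem 2.4.

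**Remark 4 (The bound $n\ge2L-1$ in Theorem 2.2 is sharp).** Let $N=1$, $L\ge2$ and $n=2L-2$. In the first two coordinates, take
$$z_1=(2,-2),\qquad a_2=(1,1),\qquad b_2=(0,1),\qquad z_1+2z_2=a_2+b_2 .$$
Let $(a_l,b_l)_{l\ge3}$ be an orthonormal basis of the remaining coordinates, with $z_l=a_l+b_l$. Set
$$\Lambda=\begin{pmatrix}1&1/2\\11/2&11/2\end{pmatrix}\oplus I_{L-2},\qquad T=(3a_2,\,6a_2,\,3a_3,\dots,3a_L)-Z\Lambda^*.$$
Then (7.1) holds with $x_1+2x_2$ in place of $x_1+3x_2$, and $\ell\ge\ell_0$ on $\mathcal A$.

Equality requires that the squares in (7.1) vanish, that all rows of $M$ but the second vanish, and that $M_{21}+M_{22}=0$. These conditions confine $x_1$ to the first two coordinates and give $\langle x_1,b_2\rangle=\langle a_2,b_2+p_1\rangle=0$. Hence $x_1=(1,0)$ and $M_{11}=1$, a contradiction. Thus $\inf\mathcal L\ge\min_{\mathcal A}\ell>\ell_0$.

Now append a blank coordinate to the data, and give $x_1$ the value $1$ there. All the conditions are then met, with $M_{22}=-M_{21}=1/2$. Dropping this coordinate from $X$, while keeping its Gram matrix $G$, gives a feasible point of (2.2) with value $\ell_0$. The relaxation is therefore strict. In this example, adding one coordinate which carries no data strictly lowers the optimal training loss.
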